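# Exact worst-case prediction rates of the nonnegative adaptive elastic-net under collinearity

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how well the nonnegative adaptive elastic-net with marginal regression weights can predict without partial orthogonality or eigenvalue conditions. The design is fixed and standardized, the errors are standard Gaussian, and the coefficients are nonnegative with sum at most one. We assume $p\ge n^2$ and $\log p=o(n)$, and put $\delta=2\sqrt{(\log p)/n}$. The nonnegative lasso then has in-sample prediction loss $O(\delta)$ on every design. If all correlations between covariates are at least $\rho\in[-1,10^{-4}]$, the optimally tuned adaptive estimator has worst-case loss of exact order
$$\frac{\delta}{(\delta+\rho_+)^{1/3}}+\rho_- ,$$
where $\rho_\pm=\max(\pm\rho,0)$. Nonnegative correlations therefore give the rate $(\log p/n)^{1/3}$, and any fixed negative $\rho$ permits inconsistency. The lower bound holds for all values of both tuning parameters simultaneously, and survives refitting by nonnegative least squares. For nonnegative correlations we also find the exact rate of every positive nonincreasing weight function, and the exact cost in prediction of the oracle property at a vanishing signal strength much larger than $\delta$.

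**KEYWORDS** Nonnegative estimation; adaptive elastic-net; marginal regression; collinearity; lower bound; oracle property

## 1. Introduction

We work with the regression model
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$
where $X=(x_1,\dots,x_p)$ is a fixed design with centered columns and $x_j^Tx_j=n$. The coefficients are nonnegative and sum to at most one, as the holdings of a long-only portfolio do.

The adaptive elastic-net (Zou and Zhang 2009) joins the data-dependent weights of Zou (2006) to the ridge term of Zou and Hastie (2005). Huang, Ma and Zhang (2008) showed that marginal regression can supply adaptive weights when $p>n$, provided that relevant and irrelevant covariates are nearly orthogonal. Building on Wu, Yang and Liu (2014) and Yang and Wu (2016), Li, Yang and Yang (2019) added a nonnegativity constraint. They stated an oracle property under partial orthogonality. On numerical evidence they also recommended the method for collinear data that violate this condition, and proposed a nonnegative least squares refit for index tracking. We ask what guarantee is possible for such data.

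The benchmark is the slow rate of the lasso, $\sqrt{(\log p)/n}$, which needs no condition on the correlations (Bühlmann and van de Geer 2011). Nonnegative least squares has similar guarantees on sufficiently positively correlated designs (Slawski and Hein 2013; Meinshausen 2013). Published bounds for adaptive methods assume more. Van de Geer, Bühlmann and Zhou (2011) use restricted eigenvalues and a lasso initial estimator. The uniLasso of Chatterjee, Hastie and Tibshirani (2025) is a close relative of the present estimator, and its guarantee requires small marginal coefficients outside the support.

Among lower bounds, the closest is that of Dalalyan, Hebiri and Lederer (2017), who gave a design on which every tuning of the lasso has loss at least of order $n^{-1/2}$. Zhang, Wainwright and Jordan (2017) obtained that order for local minima under separable penalties. Leeb and Pötscher (2008) and Pötscher and Schneider (2009) showed that consistent selection conflicts with uniform root-$n$ accuracy. To our knowledge, it has not been shown that optimally tuned marginal weights fall polynomially short of the slow rate itself, and their exact rate has not been determined.

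We prove three results, for $p\ge n^2$ and $\log p=o(n)$. First, we find the exact worst-case rate of the estimator of Li et al. (2019) as a function of a lower bound $\rho\le10^{-4}$ on the correlations. Neither the ridge term nor the refit improves it. Second, for nonnegative correlations, we find the rate of every positive nonincreasing weight function. Third, on the same class, we show that obtaining the oracle property from deterministically tuned marginal weights at a small signal strength $\mu$ multiplies the worst-case loss by a factor of order $1/\mu$.

Section 2 fixes notation and Sec. 3 states the theorems. Section 4 gives a tuning rule that attains the upper bound, and Sec. 5 constructs the hard designs. Section 6 discusses the scope of the results. The Appendix contains the proofs.

## 2. Methodology

For $u,v\in\mathbb R^n$, let $\langle u,v\rangle=u^Tv/n$ and $\|u\|^2=\langle u,u\rangle$. Coefficient vectors carry the usual norms $\|\cdot\|_1$ and $\|\cdot\|_2$. Put
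$$f=X\beta^*,\qquad g_j=\langle x_j,f\rangle,\qquad \hat g_j=\langle x_j,y\rangle,\qquad L(\beta)=\|X\beta-f\|^2 .$$
Here $\hat g_j$ is the marginal regression estimator, which is almost surely nonzero, and $L$ is the prediction loss. Let $S$ be the support of $\beta^*$.

A *weight function* is a nonincreasing map $w:(0,\infty)\to[0,\infty)$, which may depend on $n$ and $p$. For $\lambda,\eta\ge0$, let
$$\theta\in\arg\min_{\beta\succeq0}\Big\{\frac12\|y-X\beta\|^2+\frac\eta2\|\beta\|_2^2+\lambda\sum_{j=1}^p w(|\hat g_j|)\beta_j\Big\},\qquad \hat\beta=(1+\eta)\theta.\tag{2}$$
The estimator of Li et al. (2019) is the case $w(t)=1/t$, with their $\lambda_1=2n\lambda$ and $\lambda_2=n\eta$.

We call $j$ *selected* if $\theta_j>0$. The two-stage estimator $\hat\beta^{\rm ts}$ is a nonnegative least squares fit on the selected variables. When minimizers are not unique, our results hold for every choice.

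**Definition 1.** For $\rho\in[-1,1]$, the class $\mathcal P(\rho)$ consists of the pairs $(X,\beta^*)$ with centered, standardized columns such that
$$\langle x_j,x_k\rangle\ge\rho\ \text{ for all }j,k,\qquad \beta^*\succeq0,\qquad\|\beta^*\|_1\le1 .$$

**Definition 2.** The *best-tuned loss* of $w$ is
$$L_*(w)=\inf_{\lambda,\eta\ge0}\min\{L(\hat\beta),L(\hat\beta^{\rm ts})\}.$$

The infimum is taken with knowledge of both the data and $\beta^*$. A lower bound on $L_*(w)$ thus applies to cross-validation and to every other tuning rule.

## 3. Statistical theory

All results assume the following condition.

**(A)** $n\to\infty$, $p\ge n^2$ and $\log p=o(n)$.

We put $\delta=2\sqrt{(\log p)/n}$, so that $\delta\to0$ and $\sqrt n\,\delta\to\infty$. The letters $c$ and $C$ denote positive absolute constants. Statements are for sufficiently large $n$, and $\rho$ may depend on $n$. Define
$$\psi(\rho)=\frac{\delta}{(\delta+\rho_+)^{1/3}}+\rho_-\ \asymp\ \begin{cases}|\rho|,&\rho\le-\delta^{2/3},\\ \delta^{2/3},&-\delta^{2/3}\le\rho\le\delta,\\ \delta\rho^{-1/3},&\rho\ge\delta.\end{cases}\tag{3}$$

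**Theorem 1.** *Assume (A) and let $w(t)=1/t$.*

*(a) Let $\hat\beta$ be tuned by the rule of Sec. 4, which does not use $\rho$. For every $\rho\in[-1,1]$ and every pair in $\mathcal P(\rho)$, we have $L(\hat\beta)\le C\psi(\rho)$ with probability at least $1-p^{-1}-e^{-n/2}$.*

*(b) For every $\rho\in[-1,10^{-4}]$, there is a pair in $\mathcal P(\rho)$ for which $L_*(w)\ge c\psi(\rho)$ with probability at least $0.9$.*

**Remark 1.** The estimator can thus be made uniformly consistent on $\mathcal P(\rho)$ if and only if $\rho_-\to0$. It can attain the rate $\delta$ if and only if $\liminf\rho>0$. If $\log p=n^{c_3}$ with $0<c_3<1$ and $\rho=0$, its best rate is $n^{-(1-c_3)/3}$, against $n^{-(1-c_3)/2}$ for the nonnegative lasso.

We next allow other weights. For a strictly positive weight function, define
$$\tau_w=\inf\Big\{\tau\ge\delta:\ \frac{w(\tau)}{w(\delta/\tau)}\le\frac\tau\delta\Big\}.\tag{4}$$
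The set in (4) is a half-line containing $\sqrt\delta$, so $\delta\le\tau_w\le\sqrt\delta$.

**Theorem 2.** *Assume (A) and let $w$ be any strictly positive weight function.*

*(a) With $\eta=0$ and a deterministic $\lambda$ depending only on $w$ and $\delta$, every pair in $\mathcal P(0)$ satisfies $L(\hat\beta)\le C\tau_w$ with probability at least $1-p^{-1}-e^{-n/2}$.*

*(b) There are pairs in $\mathcal P(0)$ for which $L_*(w)\ge c\tau_w$ with probability tending to one.*

*In particular, the weights $w(t)=t^{-\gamma}$, $\gamma\ge0$, have the exact rate*
$$\Big(\frac{\log p}{n}\Big)^{(1+\gamma)/(2+4\gamma)}.$$

**Remark 2.** By (4), a function $w$ that does not depend on $n$ retains the rate $\delta$ exactly when it is bounded near zero. The slower rates are not caused by undetectable coefficients. For $\gamma=1$, the example proving Theorem 2(b) has orthonormal relevant covariates, and its smallest nonzero coefficient has order $\delta^{2/3}\gg\delta$.

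The purpose of adaptive weights is to obtain the oracle property. The last theorem measures its cost.

**Theorem 3.** *Assume (A), and let $\mu\to0$ with $\delta/\mu\to0$.*

*(a) There are pairs $(X,\beta^\dagger)\in\mathcal P(0)$, with $x_1$ orthogonal to all other columns, for which the following holds. Let $w,\lambda,\eta$ be deterministic, possibly depending on $X$. Suppose that $\sqrt n(\hat\beta_1-\mu)=O_P(1)$ when $\beta^*=(\mu,0,\dots,0)^T$. Then, when $\beta^*=\beta^\dagger$, we have $L(\hat\beta)\ge c\delta/\mu$ with probability tending to one.*

*(b) Take $\eta=0$ and $\lambda w(t)=4\delta\,\mathbf 1\{t\le\mu/2\}$. Every pair in $\mathcal P(0)$ then satisfies $L(\hat\beta)\le C\delta/\mu$ with probability at least $1-p^{-1}-e^{-n/2}$. Suppose also that $\min_{j\in S}\beta_j^*\ge\mu$, that $\max_{j\notin S}g_j\le\mu/4$, and that the eigenvalues of $X_S^TX_S/n$ are bounded away from zero. Then $\hat\beta$ has support $S$ and equals least squares on $S$, with probability tending to one.*

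**Remark 3.** This cost is due to the marginal weights. The nonnegative lasso with $\lambda=2\delta$, followed by the refit, has loss $O_P(\delta)$ on every design. It also equals least squares on $x_1$, with probability tending to one, in the one-variable model of part (a). Bounds of this kind for sign-constrained refitting are due to Chzhen, Hebiri and Salmon (2019). We include a short verification in the Appendix.

## 4. Tuning algorithm

Set $\eta=0$ and $w(t)=1/t$, and solve (2) for every $\lambda$ in
$$\Lambda=\{0\}\cup\{2^{-k}:k=0,1,\dots,\lfloor\log_2n\rfloor\}.$$
Among the solutions $\theta_\lambda$, return one that minimizes
$$\|y-X\theta_\lambda\|^2+2\delta\|\theta_\lambda\|_1.\tag{5}$$

## 5. Least favorable examples

Each example contains relevant covariates with large weights and irrelevant covariates, called *decoys*, with smaller weights. Any tuning that retains the former also admits the latter, which then fit the noise. All orthonormal vectors below are chosen orthogonal to the constant vector, so the columns are centered.

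### 5.1. Example 1

The parameters $a,b,\alpha$ satisfy
$$24\delta\le a\le\frac1{20},\qquad b\ge\frac\delta{36},\qquad b\to0,\qquad\alpha\in\{0,a\}.$$
Put
$$m=\Big\lfloor\frac1{2b}\Big\rfloor,\qquad K=\Big\lceil\frac{120}{a\delta}\Big\rceil,\qquad s=\Big\lfloor\frac{\log_2p}{8}\Big\rfloor .$$
Then $m\to\infty$, $m=o(n)$ and $2sK\le11n\delta/a\le n/2$. We can therefore choose orthonormal vectors $u_0,\dots,u_m$, $v$ and $e_{\ell,t,i}$, where $\ell\le K$, $t\le s$ and $i\in\{1,2\}$. For $\iota\in\{1,2\}^s$, let
$$z_{\ell,\iota}=s^{-1/2}\sum_{t=1}^s e_{\ell,t,\iota_t}.$$
The columns and their true coefficients are as follows.

| Type | Column | Number | Coefficient |
|---|---|---|---|
| main | $u_0$ | $1$ | $1/2$ |
| weak | $x_i=\alpha^2u_0+\alpha^{3/2}v+\sqrt{1-\alpha^3-\alpha^4}\,u_i$ | $m$ | $b$ |
| decoy in group $\ell$ | $au_0+\sqrt{1-a^2}\,z_{\ell,\iota}$ | $2^s$ per group | $0$ |
| copy | $(u_0+v)/\sqrt2$ | $p-N$ | $0$ |

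Here $N=1+m+K2^s\le p^{5/8}$, so $N/(p-N)=O(n^{-3/4})=o(\delta)$. All correlations are at least $\alpha^3$, so the pair lies in $\mathcal P(\alpha^3)$.

### 5.2. Example 2

This example uses cancellation of marginal correlations, a known obstacle to screening (Wasserman and Roeder 2009; Genovese et al. 2012).

Let $\rho<-\delta^{2/3}$ and let $m_0>300$ be a sufficiently large absolute integer. Put
$$m=\max\{\lceil1/|\rho|\rceil,m_0\},\qquad h=1/m,\qquad \bar h=\sqrt{1-h^2}.$$
Then $|\rho|/m_0\le h\le|\rho|$, $\delta=o(h)$ and $m=o(n)$. Choose orthonormal vectors $u_0,\dots,u_m,v,z_1,\dots,z_{\lfloor n/2\rfloor}$.

| Type | Column | Number | Coefficient |
|---|---|---|---|
| main | $u_0$ | $1$ | $(\bar h^2+h)/4$ |
| weak | $x_i=-hu_0+\bar hu_i$ | $m$ | $h/4$ |
| decoy | $-hv+\bar hz_k$ | $\lfloor n/2\rfloor$ | $0$ |
| copy | $v$ | the rest, at least $n^2/2$ | $1/4$ on one copy, $0$ on the others |

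All correlations are at least $-h$, so the pair lies in $\mathcal P(\rho)$. Its regression function is
$$f=\frac14\Big(\bar h^2u_0+h\bar h\sum_{i=1}^mu_i+v\Big).$$
Hence $g_j$ equals $0$ for weak columns, $-h/4$ for decoys and $1/4$ for copies.

## 6. Concluding remarks

Without partial orthogonality, the worst-case loss of the nonnegative adaptive elastic-net is governed by the smallest correlation in the design. For $\rho\le10^{-4}$ the optimal order is attained with no ridge term and no refit. When $\rho$ is zero or negative, it is worse than the order attained without adaptive weights.

These are worst-case results for in-sample loss, and the constants have not been optimized. The hard designs violate partial orthogonality, and the results do not exclude gains from the ridge term on particular data. We have not treated out-of-sample loss or the leave-one-out construction of the uniLasso.

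## Appendix: Proofs of theorems

Write $\pi(t)=\lambda w(t)$, $\pi_j=\pi(|\hat g_j|)$, $r=y-X\theta$ and $r'=y-X\hat\beta^{\rm ts}$. The Karush–Kuhn–Tucker conditions for the two fits are
$$\langle x_j,r\rangle\le\pi_j+\eta\theta_j\quad\text{for all }j,\text{ with equality if }\theta_j>0,\tag{A.1}$$
$$\langle x_j,r'\rangle\le0\quad\text{for selected }j,\text{ with equality if }\hat\beta^{\rm ts}_j>0.\tag{A.2}$$
By Gaussian tail bounds, the event
$$E=\Big\{\max_j|\langle x_j,\varepsilon\rangle|\le\delta,\ \|\varepsilon\|\le2\Big\}$$
has probability at least $1-p^{-1}-e^{-n/2}$. We work on $E$ throughout. There $|\hat g_j-g_j|\le\delta$ and $\|y\|\le3$. By (A.1), $\langle X\theta,r\rangle\ge\eta\|\theta\|_2^2$ and $\eta\theta_j\le\|r\|$. Expanding $\|X\theta+r\|^2$ gives
$$\|X\theta\|^2+\|r\|^2+2\eta\|\theta\|_2^2\le9,\qquad\eta\theta_j\le3.\tag{A.3}$$

Our upper bounds control $\|\theta\|_1$ by taking the inner product of $X\theta$ with a suitable vector. This is the self-regularization idea of Slawski and Hein (2013) and Meinshausen (2013). Here the vector depends on the response or on the signal.

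**Lemma 1.** *Let $(X,\beta^*)\in\mathcal P(\rho)$ and $\eta=0$. Suppose that $a\ge\rho_-+\delta$ and $\pi(a)\ge4\delta$. On $E$, for every set $W$ of indices,*
$$L(\theta)+2\delta\|\theta\|_1\le\sum_{j\in W}\beta^*_jg_j+2\sum_{j\notin W}\pi_j\beta_j^*+\rho_-+2\delta+\frac{36\delta}a.\tag{A.4}$$
*In particular, for every $t>0$,*
$$L(\theta)+2\delta\|\theta\|_1\le t+2\pi(t)+\rho_-+3\delta+\frac{36\delta}a.\tag{A.5}$$

**Proof.** Every $\hat g_j$ is at least $-\rho_--\delta\ge-a$. Thus $\pi_j\ge4\delta$ whenever $\hat g_j\le a$. Let $B$ be the sum of $\theta_j$ over these indices. By (A.3),
$$a(\|\theta\|_1-2B)\le\sum_j\hat g_j\theta_j=\langle y,X\theta\rangle\le9 .$$
It follows that
$$\sum_j\pi_j\theta_j\ge4\delta B\ge2\delta\|\theta\|_1-18\delta/a.$$

Let $\beta^\circ$ equal $\beta^*$ outside $W$ and zero on $W$. Comparing the objective in (2) at $\theta$ and at $\beta^\circ$ gives
$$L(\theta)+2\sum_j\pi_j\theta_j\le L(\beta^\circ)+2\sum_{j\notin W}\pi_j\beta_j^*+2\delta\|\theta\|_1+2\delta.\tag{A.6}$$
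With $f_W=\sum_{j\in W}\beta_j^*x_j$, we have
$$L(\beta^\circ)=\langle f_W,f\rangle-\langle f_W,f-f_W\rangle\le\sum_{j\in W}\beta_j^*g_j+\rho_- .$$
The last three displays prove (A.4). Taking $W=\{j:\hat g_j<t\}$ gives (A.5). ∎

In Example 1, let $\theta_0$ be the coordinate of $\theta$ on the main column. Put $R=\langle u_0,r\rangle$ and
$$I=\{1\le i\le m:\langle u_i,\varepsilon\rangle\le0\}.$$
If $\theta_0>0$, then (A.1) gives $R\ge\eta\theta_0\ge0$. On $E$ we have $0.49\le\langle u_0,y\rangle\le1$. Moreover, $\hat g_j\ge a/3$ for decoys and $\hat g_j\ge1/3$ for copies.

**Lemma 2.** *In Example 1, with probability tending to one, the following hold simultaneously for all $w,\lambda,\eta$.*

*(a) If no weak column with index in $I$ is selected, then $\hat\beta$ and $\hat\beta^{\rm ts}$ both have loss at least $b/7$.*

*(b) If $\theta_0=0$, or if every decoy satisfies*
$$\pi_k\le\frac\delta{30}+\frac{aR}2,\tag{A.7}$$
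*then both have loss at least $\delta/(16000a)$.*

**Proof.** (a) With probability tending to one, $|I|\ge m/3$. Both fitted vectors are orthogonal to $u_i$ for $i\in I$. Their loss is thus at least $|I|b^2(1-\alpha^3-\alpha^4)\ge b/7$.

(b) Let $M_\ell=\max_\iota\langle z_{\ell,\iota},\varepsilon\rangle$, and call the maximizing decoy the *leader* of group $\ell$. The variable $\sqrt{sn}\,M_\ell$ is a sum of $s$ independent maxima of two standard normal variables. Each maximum has mean greater than $0.564$ and variance at most one. Hence $M_\ell$ has mean at least $0.119\delta$ for large $n$, and variance at most $1/n=o(\delta^2)$.

Call a group *good* if $\sqrt{1-a^2}\,M_\ell\ge\delta/10$. By Chebyshev's inequality, each group is good with probability tending to one. By Markov's inequality, with probability tending to one there are at least $K/2\ge60/(a\delta)$ good groups. We work on this event.

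For $\beta\succeq0$, let $T_\ell(\beta)$ be the sum of its coordinates in group $\ell$, and let $T(\beta)=\sum_\ell T_\ell(\beta)$. The leader $k$ of a good group $\ell$ satisfies
$$\langle x_k,y-X\beta\rangle\ge a\langle u_0,y-X\beta\rangle+\frac\delta{10}-T_\ell(\beta).\tag{A.8}$$

*Step 1: both estimators satisfy $\beta_0\le aT(\beta)$.* This is immediate if $\theta_0=0$, so suppose $\theta_0>0$. Every column has a nonnegative inner product with $u_0$, and $R\ge0$. Hence $\theta_0+aT(\theta)\le\langle u_0,y\rangle\le1$.

By (A.1), (A.7) and (A.8), the leader of each good group satisfies
$$\eta\theta_k+T_\ell(\theta)\ge\frac{a\eta\theta_0}2+\frac\delta{15}.\tag{A.9}$$
Summing over good groups yields
$$(1+\eta)T(\theta)\ge\frac{30\eta\theta_0}\delta+\frac4a\ge\frac{(1+\eta)\theta_0}a .$$
This is the claim for $\hat\beta$.

Since $T(\theta)\le1/a$, at most $15/(a\delta)$ groups have $T_\ell(\theta)\ge\delta/15$. By (A.9), the leaders of at least $45/(a\delta)$ good groups are therefore selected.

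Suppose that $\hat\beta_0^{\rm ts}>0$. Then $\langle u_0,r'\rangle=0$, which implies $T(\hat\beta^{\rm ts})\le1/a$. But (A.2) and (A.8) give $T_\ell(\hat\beta^{\rm ts})\ge\delta/10$ in each of those groups, so $T(\hat\beta^{\rm ts})\ge4.5/a$. This contradiction shows that $\hat\beta_0^{\rm ts}=0$.

*Step 2: every $\beta\succeq0$ with $\beta_0\le aT(\beta)$ has large loss.* Because $\alpha^2\le\alpha^{3/2}$,
$$\langle u_0-v,X\beta\rangle\le\beta_0+aT(\beta)\le2aT(\beta),$$
whereas $\langle u_0-v,f\rangle\ge0.49$. If $aT(\beta)\le1/8$, then $L(\beta)\ge0.24^2/2$, which suffices.

Otherwise, consider the orthonormal vectors $(2s)^{-1/2}\sum_{t,i}e_{\ell,t,i}$, $\ell\le K$. They are orthogonal to $f$, and the $\ell$th has inner product $1/\sqrt2$ with every $z_{\ell,\iota}$. Thus
$$L(\beta)\ge\frac{1-a^2}2\sum_\ell T_\ell(\beta)^2\ge\frac{(1-a^2)T(\beta)^2}{2K}\ge\frac{\delta}{16000a}.\qquad∎$$

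**Proof of Theorem 1(a).** Let $Q(\lambda)=L(\theta_\lambda)+2\delta\|\theta_\lambda\|_1$. Apart from a term that does not depend on $\lambda$, criterion (5) equals $Q(\lambda)-2\langle\varepsilon,X\theta_\lambda\rangle$. On $E$, this lies between $L(\theta_\lambda)$ and $2Q(\lambda)$. It is therefore enough to find $\lambda\in\Lambda$ with $Q(\lambda)\le C\psi(\rho)$.

*Case $\rho\le\delta$.* For $\lambda\ge4\delta(\rho_-+\delta)$, apply (A.5) with $a=\lambda/(4\delta)$ and $t=\sqrt\lambda$. This gives
$$Q(\lambda)\le3\sqrt\lambda+\rho_-+3\delta+144\delta^2/\lambda .$$
Let $\lambda_*=\delta^{4/3}+4\delta(\rho_-+\delta)$. A grid point in $[\lambda_*,2\lambda_*]$ has $Q(\lambda)\le C(\delta^{2/3}+\rho_-)$.

*Case $\rho>\delta$.* Now $g_j\ge\beta_j^*>0$ on $S$. Put
$$H=\sum_{j\in S}\frac{\beta_j^*}{g_j},\qquad d=\delta\rho^{-1/3}.$$

Suppose first that $H\le\rho^{-2/3}$. Use (A.4) with $a=\lambda/(4\delta)$ and $W=\{j:g_j<2\delta\}$. Outside $W$ we have $\pi_j\le2\lambda/g_j$. Hence, for $\lambda\ge4\delta^2$,
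$$Q(\lambda)\le4\lambda H+4\delta+144\delta^2/\lambda .$$
A grid point in $[\delta\rho^{1/3},2\delta\rho^{1/3}]$ has $Q(\lambda)\le Cd$.

Suppose instead that $H>\rho^{-2/3}$, and take $\lambda=0$. Let $\phi=\sum_{j\in S}(\beta_j^*/g_j)x_j$. Then $\langle\phi,f\rangle\le1$, and $\langle\phi,x_k\rangle\ge\rho H$ for all $k$. Since the correlations are nonnegative,
$$\|\phi\|^2\le\sum_{j,k\in S}\beta_j^*\beta_k^*\langle x_j,x_k\rangle\frac{g_j^{-2}+g_k^{-2}}2=H .$$
Writing $L=L(\theta)$, we obtain
$$\rho H\|\theta\|_1\le\langle\phi,X\theta\rangle\le1+\sqrt{HL}.$$
As $H>\rho^{-2/3}$ and $\delta<\rho$, this implies
$$\delta\|\theta\|_1\le d+\delta\rho^{-2/3}\sqrt L\le d+\sqrt{dL}.$$
Inequality (A.6) holds for every $\lambda$. With $\lambda=0$ and $W=\emptyset$, it gives
$$L\le2\delta\|\theta\|_1+2\delta\le4d+2\sqrt{dL}.$$
Thus $L\le16d$ and $Q(0)\le26d$. Since $d\le2^{1/3}\psi(\rho)$, part (a) follows. ∎

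**Proof of Theorem 1(b) when $\rho\ge-\delta^{2/3}$.** Use Example 1 with
$$\alpha=a=(\delta+\rho_+)^{1/3},\qquad b=\frac{\delta}{720a}.$$
These parameters are admissible for large $n$, the pair lies in $\mathcal P(\rho)$, and $\psi(\rho)\le2\delta/a$. By Lemma 2, it suffices to prove (A.7) when $\theta_0>0$ and some $i\in I$ is selected.

Since $\langle v,f\rangle\le a^{3/2}/2<0.006$, we have $\langle v,y\rangle\le0.01$ with probability tending to one. On this event we claim that
$$\langle v,r\rangle\le R+5\lambda+\delta.\tag{A.10}$$
As $R\ge0$, we may assume $\langle v,r\rangle>0$. All columns have nonnegative inner product with $v$. Hence $\langle v,r\rangle\le0.01$, and the coordinates of $\theta$ on the copies sum to at most $0.02$. There are two cases.

- If $\eta\ge30N$, then (A.3) shows that the other $N$ coordinates sum to at most $0.1$. Therefore $R\ge0.49-0.12>\langle v,r\rangle$.
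- If $\eta<30N$, some copy has $\eta\theta_j\le N/(p-N)\le\delta/2$. Its penalty is at most $3\lambda$, so (A.1) gives $(R+\langle v,r\rangle)/\sqrt2\le3\lambda+\delta/2$.

In both cases (A.10) holds.

The selected weak column satisfies $|\hat g_i|\le a^2+a^3+b+\delta\le2a^2$. Since $i\in I$, we also have $\langle u_i,r\rangle\le b$. By (A.1) and (A.10),
$$\frac\lambda{2a^2}\le\langle x_i,r\rangle\le2a^{3/2}R+5a^{3/2}\lambda+a^{3/2}\delta+b .$$
As $5a^{3/2}\le1/(4a^2)$, it follows that $\lambda\le4a^2(2a^{3/2}R+a^{3/2}\delta+b)$. Every decoy therefore has
$$\pi_k\le\frac{3\lambda}a\le24a^{5/2}R+12a^{5/2}\delta+12ab\le\frac{aR}2+\frac\delta{30},$$
where the last step uses $a\le1/20$. This is (A.7). ∎

**Proof of Theorem 1(b) when $\rho<-\delta^{2/3}$.** Use Example 2. Since $\psi(\rho)\le2m_0h$, it suffices to bound both losses below by $ch$. Define
$$J_1=\{1\le i\le m:-0.02\le\sqrt n\,\hat g_i\le-0.01\},\qquad J_2=\{k:\sqrt n\langle z_k,\varepsilon\rangle\ge1\}.$$

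For weak columns, $\sqrt n\,\hat g_i=-hZ_0+\bar hZ_i$, where $Z_0,\dots,Z_m$ are independent standard normal variables. Given $Z_0$ with $|Z_0|\le3$, the events $\{i\in J_1\}$ are independent, and each has probability at least $1/300$. For $m_0$ large enough, Chebyshev's inequality gives $|J_1|\ge m/400$ with probability at least $0.95$. Also $|J_2|\ge n/20$ with probability tending to one. We work on the intersection of these events with $E$.

*Case 1: $\eta\ge\sqrt n$.* The main column is the only one negatively correlated with a weak column. For $i\in J_1$, (A.3) gives
$$\langle x_i,r\rangle\le\hat g_i+h\theta_0\le(-0.01+3h)/\sqrt n<0 .$$

*Case 2: $\lambda>0.08h/\sqrt n$.* For $i\in J_1$, we have $\pi_i>4h$. Also $\bar h\langle u_i,y\rangle=\hat g_i+h\langle u_0,y\rangle\le h$. Hence
$$\langle x_i,r\rangle\le h\|r\|+\bar h\langle u_i,y\rangle\le4h<\pi_i.$$

In either case, (A.1) shows that no index of $J_1$ is selected. Both losses are then at least $|J_1|(h\bar h/4)^2\ge ch$.

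*Case 3: $\eta<\sqrt n$ and $\lambda\le0.08h/\sqrt n$.* Each copy has penalty at most $5\lambda$. There are at least $n^2/2$ copies, so by (A.3) one of them has $\eta\theta_j\le3\sqrt\eta/n\le3n^{-3/4}$. Thus (A.1) gives $\langle v,r\rangle\le n^{-1/2}$.

Each decoy has $|\hat g_k|\ge h/5$, so $\pi_k\le0.4/\sqrt n$. For the decoy indexed by $k\in J_2$, (A.1) now gives
$$\hat\beta_k=(1+\eta)\theta_k\ge\frac{\bar h-h-0.4}{\sqrt n}\ge\frac1{2\sqrt n}.$$
These decoys are selected, and $L(\hat\beta)\ge|J_2|\bar h^2/(4n)\ge\bar h^2/80$.

It remains to treat the refit. If no copy is selected, then $\langle v,X\hat\beta^{\rm ts}\rangle\le0$, and the loss is at least $1/16$. If a copy is selected, (A.2) gives $\langle v,r'\rangle\le0$. Applying (A.2) to the selected decoys then gives $\langle z_k,r'\rangle\le0$ for $k\in J_2$. Thus $\langle z_k,X\hat\beta^{\rm ts}\rangle\ge n^{-1/2}$ for these $k$, and the loss is at least $1/20$. ∎

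**Proof of Theorem 2.** (a) Put $\tau=2\tau_w$, $a=\delta/\tau$ and $\lambda=4\delta/w(a)$. Then $a\ge\delta$ and $\pi(a)=4\delta$. By (4), $\pi(\tau)\le4\tau$. Applying (A.5) with $t=\tau$ gives $L(\hat\beta)\le48\tau$.

(b) Put $\tau=\tau_w/2$, and use Example 1 with $\alpha=0$ and
$$(a,b)=\begin{cases}(3\delta/\tau,\ \tau/30),&\tau\ge60\delta,\\(1/20,\ \delta/30),&\tau<60\delta.\end{cases}$$
These parameters are admissible because $\tau\le\sqrt\delta$. In both cases $\min(b,\delta/a)\ge c\tau_w$, and
$$w(b+\delta)\ge\frac{30b}\delta\,w(a/3).\tag{A.11}$$
In the first case, (A.11) holds because $b+\delta\le\tau$ and $\tau$ violates the inequality in (4). In the second, it holds because $b+\delta\le a/3$.

If $\pi(a/3)\le\delta/30$, then either $\theta_0=0$ or (A.7) holds, so Lemma 2(b) applies. Otherwise, for each $i\in I$, the bound $|\hat g_i|\le b+\delta$ and (A.11) give
$$\pi_i\ge\pi(b+\delta)>b\ge\langle x_i,r\rangle .$$
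No such $i$ is selected, and Lemma 2(a) applies.

For $w(t)=t^{-\gamma}$, the inequality in (4) reads $\tau^{1+2\gamma}\ge\delta^{1+\gamma}$. This gives the stated exponent. ∎

**Proof of Theorem 3.** (a) Let $(X,\beta^\dagger)$ be Example 1 with $\alpha=0$, $a=6\mu$ and $b=\delta$. List the weak column $x_1=u_1$ first. It is orthogonal to every other column, so $\hat\beta_1=(\hat g_1-\pi_1)_+$.

Suppose that $\pi(2\mu)>\delta/30$ along a subsequence. Under $\beta^*=(\mu,0,\dots,0)^T$, we have $0<\hat g_1\le2\mu$ with probability tending to one. On that event,
$$\sqrt n(\hat\beta_1-\mu)\le\max\{-\sqrt n\mu,\ \sqrt n\langle x_1,\varepsilon\rangle-\sqrt n\delta/30\}.$$
The right side tends to $-\infty$ in probability, contrary to the hypothesis. Hence $\pi(2\mu)\le\delta/30$ for large $n$.

Under $\beta^*=\beta^\dagger$, every decoy has $\hat g_k\ge a/3=2\mu$. Lemma 2(b) therefore gives $L(\hat\beta)\ge c\delta/\mu$.

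(b) Applying (A.5) with $t=\delta$ and $a=\mu/2$ gives $L(\hat\beta)\le12\delta+72\delta/\mu$.

Under the additional assumptions, $g_j\ge\beta_j^*\ge\mu$ on $S$. On $E$, the penalties thus vanish on $S$ and equal $4\delta$ elsewhere. The least squares coefficients on $S$ have Gaussian errors of variance $O(1/n)$. Their largest error is $O_P(\delta)=o_P(\mu)$, so all are positive with probability tending to one.

The least squares residual is a fixed projection of $\varepsilon$. Its inner products with all columns are therefore at most $\delta$ with probability at least $1-1/p$. Hence least squares on $S$ satisfies (A.1), with strict inequality outside $S$. All minimizers share the same residual and $X_S$ has full column rank, so this minimizer is unique. ∎

**Verification of Remark 3.** Take $w\equiv1$, $\lambda=2\delta$ and $\eta=0$. With $W=\emptyset$, (A.6) gives $L(\theta)+2\delta\|\theta\|_1\le6\delta$. Let $D=X(\hat\beta^{\rm ts}-\theta)$. By (A.2), $\|D\|^2\le\langle r,D\rangle$. By (A.1) and the definition of $E$, respectively,
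$$\langle r,D\rangle=2\delta(\|\hat\beta^{\rm ts}\|_1-\|\theta\|_1),\qquad\langle r,D\rangle\le\delta(\|\hat\beta^{\rm ts}\|_1+\|\theta\|_1)+\sqrt{6\delta}\,\|D\| .$$
Subtracting the first relation from twice the second gives $\|D\|^2\le12\delta+2\sqrt{6\delta}\,\|D\|$. Therefore $L(\hat\beta^{\rm ts})\le C\delta$.

In the one-variable model, $\hat g_1>2\delta$ and $|\hat g_j|\le\delta$ for $j\ne1$. Only $x_1$ is selected, and its refitted coefficient is $\hat g_1$. ∎
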